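# POLICY LEARNING UNDER A SHARED COPULA WITHOUT A COMPLEXITY PENALTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Treatment rules that reward individual benefit depend on the unidentified copula of the potential outcomes. A recent approach takes this copula to be the same at all covariate values and maximizes the worst-case value. Its regret over a policy class $\mathcal P$ is of order $\sqrt{\log|\mathcal P|/n}+\sqrt{\log n/n}+r/\kappa$, where $r$ is the quantile estimation error and $\kappa$ is the width of the utility ramp. Under the same assumptions, we construct a randomized rule with regret $2r/\kappa+O(n^{-1/2})$ against all measurable policies. The implicit constant is universal, and both terms are necessary. We then consider learners confined to a class of $2^D$ policies. In a Hölder model, we determine their minimax regret for every $D$. For small classes, it is of lower order than the earlier bound evaluated at any quantile estimator.

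## 1 INTRODUCTION

The chance that a patient benefits from treatment depends on how the two potential outcomes are paired, and no experiment reveals this pairing. Anonymous (2026) assumes that the pairing of conditional ranks does not vary with the covariates and scores each policy by its least favorable common copula. For a finite class $\mathcal P$, Theorem 2 of that paper bounds the regret by

$$O_p\Big(\sqrt{\log|\mathcal P|/n}+\sqrt{\log n/n}+r/\kappa\Big).\tag{1}$$

Its general form replaces the first term by a Rademacher complexity. This does not vanish for unrestricted policies when the covariates are continuous. Nor can the best unrestricted policy be found separately at each covariate value, because the common copula links all decisions. We therefore ask:

> *Which terms in (1) belong to the problem, and which belong to the learner?*

This paper makes three **contributions**. (1) We remove the policy complexity and the logarithm from (1), and compete with every measurable policy, without adding assumptions. (2) For learners that must remain in a given class, we improve the term $r/\kappa$ under smoothness. (3) We prove matching lower bounds for both results.

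## 2 RELATED WORK

**Policy learning under partial identification.** Standard regret bounds grow with the complexity of the policy class (Kitagawa & Tetenov, 2018; Athey & Wager, 2021). Ben-Michael et al. (2024), Cui & Han (2025) and Zhang et al. (2026) treat objectives involving both potential outcomes through covariate-specific bounds. The shared-copula objective is due to Anonymous (2026), and (1) is the only earlier guarantee for it that we know.

**Learning through games.** Averaging best responses to a no-regret player goes back to Freund & Schapire (1999). Agarwal et al. (2018) use it for constrained classification, and Chzhen et al. (2025) study related post-processing of plug-in estimates. Online learning with i.i.d. features and adaptive losses is studied by Wu et al. (2024) and Okoroafor et al. (2026). We borrow multiscale entropy from Bubeck et al. (2018), online chaining from Gaillard & Gerchinovitz (2015), and auxiliary iterates from Nemirovski et al. (2009). Our regularizer exploits monotone utilities and uniform copula marginals to eliminate dependence on the grid and on $\kappa$.

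**Nonsmooth functionals.** Unbiased estimation of smooth approximations and moment-matching lower bounds come from Lepski et al. (1999), Cai & Low (2011) and Han et al. (2020). We also use the Poisson product estimator (Beskos et al., 2006) and a Hoeffding-type representation of the kind in Cambanis et al. (1976). Here the approximation must hold uniformly over copulas and policies. Our lower bound in terms of $r$ adopts the viewpoint of Balakrishnan et al. (2023).

## 3 PROBLEM SETUP

**Data and identification.** We observe i.i.d. triples $(X,A,Y)$ with $A\in\{0,1\}$, split into a nuisance sample of size $n\ge2$ and an evaluation sample of size $2n$. Let $F_a(\cdot\mid x)$ and $Q_a(\cdot\mid x)$ be the conditional distribution and quantile functions of $Y(a)$.

**Assumption 1 (Causal model).** *We have $Y=Y(A)$, $\{Y(0),Y(1)\}\perp A\mid X$, and $e_0\le\Pr(A=1\mid X)\le1-e_0$ for some $e_0\in(0,1/2)$. Each $F_a(\cdot\mid x)$ is continuous and supported in $[-B,B]$.*

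**Assumption 2 (Quantile estimator).** *The estimates $\widehat Q_a(\cdot\mid x)$ depend only on the nuisance sample, are nondecreasing, and take values in $[-B,B]$.*

Both are among the conditions for (1). The estimation error is

$$r=\sum_{a=0}^1\mathbb E_X\int_0^1|\widehat Q_a(u\mid X)-Q_a(u\mid X)|\,du .$$

**Objective.** For $\delta\ge0$ and $\kappa>0$, put $s(t)=\min\{1,(t-\delta)_+/\kappa\}$ and

$$c^1_x(u,v)=s\{Q_1(v\mid x)-Q_0(u\mid x)\},\qquad c^0_x(u,v)=s\{Q_0(u\mid x)-Q_1(v\mid x)\}.$$

A policy $\pi:\mathcal X\to[0,1]$ has utility $c_{\pi,x}=\pi(x)c_x^1+\{1-\pi(x)\}c_x^0$ and value

$$V(\pi)=\inf_\gamma\ \mathbb E_X\int c_{\pi,X}\,d\gamma,\tag{2}$$

where $\gamma$ ranges over probability measures on $[0,1]^2$ with uniform marginals. Let $V^\star$ be the supremum of $V$ over all measurable policies.

**Rank grid.** Set $u_j=(j-\frac12)/M$ for $j\le M$, and identify a function of $(u,v)$ with its matrix of values at $(u_j,u_k)$. Let $\mathcal B_M$ contain the nonnegative $M\times M$ matrices with all row and column sums equal to $1/M$. We write $\widehat c$ for utilities computed from $\widehat Q$. Squares, absolute values and inequalities of matrices are entrywise.

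## 4 SHARP REGRET UNDER A SHARED COPULA

We first treat unrestricted policies, then prescribed classes, and finally lower bounds.

### 4.1 Competing with All Policies

The first lemma restates the stability arguments of Anonymous (2026, Lemmas 4–5).

**Lemma 1 (Plug-in error).** *Let $\widetilde V(\pi)=\min_{P\in\mathcal B_M}\langle P,\mathbb E_X\widehat c_{\pi,X}\rangle$. Then $\sup_\pi|\widetilde V(\pi)-V(\pi)|\le(r+2B/M)/\kappa$. See Appendix A.1.*

Against a fixed copula, the best policy is available pointwise. It is therefore enough to learn a sequence of copulas and average the best responses. An ordinary entropy penalty would cost $\sqrt{\log M/n}$. To avoid this, we group rank pairs with similar utilities.

Divide the evaluation covariates into $X'_1,\dots,X'_n$ and $X_1,\dots,X_n$. Define

$$g_x=\tfrac12(\widehat c^1_x+1-\widehat c^0_x),\qquad \widehat G=\frac1n\sum_{i=1}^ng_{X_i'} .$$

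These matrices have entries in $[0,1]$ and nondecreasing rows. For $0\le\ell\le\bar\ell:=\lceil\frac12\log_2n\rceil$, cut $[0,1]$ into $2^\ell$ dyadic intervals, all half-open except the last. Two entries belong to the same *block* of the partition $\mathcal A_\ell$ if they share a row and their $\widehat G$-values lie in the same interval. These partitions are nested, and each row has at most $2^\ell$ blocks.

Let $\Pi_\ell$ replace each entry of a matrix by the leftmost entry of its block. With $P(I)$ the mass of block $I$, set

$$\Psi(P)=\sum_{\ell=1}^{\bar\ell}\frac1{\eta_\ell}\sum_{I\in\mathcal A_\ell}P(I)\log\{MP(I)\},\qquad\eta_\ell=\frac{2^{\ell/2}}{4\sqrt n}.$$

**Algorithm 1** (Averaged best responses). For $t=1,\dots,n$:

1. Let $P_t$ be the minimum-norm solution of the convex program
$$\min_{P\in\mathcal B_M}\Big\{\Psi(P)+\sum_{i<t}\langle P,f_i\rangle\Big\}.\tag{3}$$
2. Define $\pi_t(x)=\mathbf 1\{\langle P_t,\widehat c^1_x-\widehat c^0_x\rangle>0\}$.
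3. Put $c_t=\widehat c_{\pi_t,X_t}$ and $f_t=\Pi_{\bar\ell}c_t$.

**Output:** the policy $\widehat\pi=n^{-1}\sum_t\pi_t$ and the value $\widehat v=n^{-1}\sum_t\langle P_t,c_t\rangle$.

**Lemma 2 (Multiscale regret).** *Let $f_t=\sum_{\ell=0}^{\bar\ell}f_{t,\ell}$ be any matrices such that $f_{t,\ell}$ is constant on the blocks of $\mathcal A_\ell$ and $|f_{t,\ell}|\le2$. For a universal $C$, the iterates (3) satisfy*

$$\max_{P\in\mathcal B_M}\sum_{t=1}^n\langle P_t-P,f_t\rangle\le C\sqrt n+\sum_{t=1}^n\sum_{\ell=1}^{\bar\ell}\eta_\ell\langle P_t,f_{t,\ell}^2\rangle .$$

*See Appendix A.2.*

**Theorem 1 (Regret against all policies).** *Let Assumptions 1–2 hold and let $M\ge B\sqrt n/\kappa$. There is a universal $C$ such that, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$ given the nuisance sample,*

$$V^\star-V(\widehat\pi)\le\frac{2r}\kappa+C\sqrt{\frac{\log(2/\alpha)}n},\qquad|\widehat v-V^\star|\le\frac r\kappa+C\sqrt{\frac{\log(2/\alpha)}n}.$$

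*See Appendix A.3.*

Since $V^\star\ge\sup_{\mathcal P}V$, this improves (1) for every comparator class simultaneously. It also dispenses with the assumption that an optimization over policies can be solved accurately. The output is randomized and need not belong to a prescribed class.

### 4.2 Learning within a Prescribed Class

When membership in $\mathcal P$ is required, a complexity term returns. Smoothness nevertheless allows us to improve the nuisance term. From here on $\kappa\le1$.

**Assumption 3 (Smooth model).** *The covariate has a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$. For all $a,y$, the map $x\mapsto F_a(y\mid x)$ has $\beta$-Hölder norm at most $\Lambda$. If $\beta\ge d$, each $Q_a(\cdot\mid x)$ is also $\Lambda$-Lipschitz.*

Here the Hölder norm uses derivatives up to order $\lceil\beta\rceil-1$. The last condition is Assumption 4 of Anonymous (2026). Neither the propensity score nor the covariate density needs to be smooth. Let $\mathcal M$ be the set of laws satisfying Assumptions 1 and 3. Constants $c,C>0$ may now depend on $(\beta,d,\Lambda,B,e_0,\delta)$, but not on $n$, $\kappa$ or $\mathcal P$.

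Put $H_a(u,y\mid x)=\mathbf 1\{u\le F_a(y\mid x)\}=\mathbf 1\{Q_a(u\mid x)\le y\}$. Then

$$c^1_x(u,v)=\frac1\kappa\int_{-B}^BH_0(u,y\mid x)\big\{H_1(v,y+\delta+\kappa\mid x)-H_1(v,y+\delta\mid x)\big\}\,dy,\tag{4}$$

because the integrand is the indicator of $[Q_0,\infty)\cap[Q_1-\delta-\kappa,Q_1-\delta)$. Exchanging the arms and their ranks gives $c_x^0$. Thus it suffices to estimate the indicators $H_a$ with little bias.

For $1\le L\le\log n$, let $h$ be the largest reciprocal of an integer not exceeding $(L/n)^{1/(2\beta+d)}$. Set $\tau=h^\beta/L$ and $\rho(t)=(1+|t|/\tau)^{-2}$.

**Lemma 3 (Low-bias rank indicators).** *For large $n$ there are random functions $\widehat H_a$, computable from the nuisance sample and auxiliary randomness outside an event of probability $C/n$, such that for all $u,y,x$,*

$$|\mathbb E\widehat H_a-H_a|\le C\rho\{u-F_a(y\mid x)\},\qquad\|\widehat H_a-H_a\|_2\le e^{CL}\rho\{u-F_a(y\mid x)\},$$

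*and $\|\sup_u|\widehat H_a|\|_2\le e^{CL}$. They are independent across arms and across the grid cubes of side $h$ in $[0,1]^d$. See Appendix A.4.*

Increasing $L$ lowers bias and inflates variance. How much variance can be afforded depends on the number of policies. For an integer $D\ge1$, define

$$N_0=n^{d/(2\beta+d)},\qquad L_D=\log(e+N_0/D),\qquad\varepsilon_n(D)=n^{-\frac\beta{2\beta+d}}L_D^{-\frac{\beta+d}{2\beta+d}} .$$

**Theorem 2 (Regret in the smooth model).** *If $|\mathcal P|\le2^D$, there is an estimator $\widehat V$ with*

$$\sup_{\mathcal M}\ \mathbb E\max_{\pi\in\mathcal P}|\widehat V(\pi)-V(\pi)|\le C\Big\{\sqrt{D/n}+\varepsilon_n(D)/\kappa\Big\}.$$

*Its maximizer over $\mathcal P$ has expected regret at most twice this bound. Moreover, with a suitable $\widehat Q$, Algorithm 1 satisfies $\sup_{\mathcal M}\mathbb E[V^\star-V(\widehat\pi)]\le Cn^{-\beta/(2\beta+d)}/\kappa$. See Appendix A.5.*

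### 4.3 Matching Lower Bounds

**Theorem 3 (Optimality).** *Fix $\delta>0$, and let $B,\Lambda$ be sufficiently large in terms of $(\beta,d,\delta)$. The following hold for all large $n$.*

*(a) For every $r_0\ge0$ and every learner given the data and $\widehat Q$, there are a law and a nonrandom $\widehat Q$ satisfying Assumptions 1–2, with $r\le r_0$, such that*
$$\mathbb E[V^\star-V(\widehat\pi)]\ge c\big(\min\{1,r_0/\kappa\}+n^{-1/2}\big).$$

*(b) If $\kappa\ge(\log n/n)^{\beta/(2\beta+d)}$, every learner satisfies*
$$\sup_{\mathcal M}\mathbb E[V^\star-V(\widehat\pi)]\ge cn^{-\beta/(2\beta+d)}/\kappa .$$

*(c) For the same $\kappa$ and every $D\ge1$, there is a class with $|\mathcal P|\le2^D$ such that every $\mathcal P$-valued learner satisfies*
$$\sup_{\mathcal M}\mathbb E\Big[\max_{\mathcal P}V-V(\widehat\pi)\Big]\ge c\big(\min\{1,\sqrt{D/n}\}+\varepsilon_n(D)/\kappa\big).$$

*See Appendix A.6.*

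Theorems 1 and 2 are therefore rate-optimal, including in $\kappa$. Part (c) shows that leaving the class in Theorem 1 is essential.

Theorem 1 and part (b) also force $\sup_{\mathcal M}\mathbb Er\ge cn^{-\beta/(2\beta+d)}$ for every quantile estimator satisfying Assumption 2. If $D\le n^\zeta$ for a fixed $\zeta<d/(2\beta+d)$, Theorem 2 thus improves on the best uniform form of (1) by a factor of order $(\log n)^{(\beta+d)/(2\beta+d)}$. This gain fades as $D$ approaches $N_0$.

## 5 CONCLUSION

With randomized rules, the shared-copula criterion can be optimized over all policies at the cost of quantile error plus $n^{-1/2}$. Within a prescribed class, the class size affects both the sampling term and the optimal nuisance term. Our lower bounds require $\delta>0$, and Theorem 3(c) concerns the hardest class of a given size. The estimator of Theorem 2 uses known model constants. We have not evaluated either method numerically.

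## REFERENCES

A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, and H. Wallach. A reductions approach to fair classification. *ICML*, 2018.

Anonymous. Policy learning under stable rank dependence. Submission to ICLR 2027, 2026.

S. Athey and S. Wager. Policy learning with observational data. *Econometrica*, 2021.

S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

E. Ben-Michael, K. Imai, and Z. Jiang. Policy learning with asymmetric counterfactual utilities. *JASA*, 2024.

A. Beskos, O. Papaspiliopoulos, G. Roberts, and P. Fearnhead. Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *JRSS B*, 2006.

S. Bubeck, M. Cohen, Y. T. Lee, J. Lee, and A. Mądry. k-server via multiscale entropic regularization. *STOC*, 2018.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

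S. Cambanis, G. Simons, and W. Stout. Inequalities for $Ek(X,Y)$ when the marginals are fixed. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1976.

E. Chzhen, M. Hebiri, and G. Taturyan. Randomized multi-class classification under system constraints: a unified approach via post-processing. arXiv:2512.14246, 2025.

Y. Cui and S. Han. Policy learning with distributional welfare. *JASA*, 2025.

Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 1999.

P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.

Y. Han, J. Jiao, and R. Mukherjee. On estimation of $L_r$-norms in Gaussian white noise models. *Probability Theory and Related Fields*, 2020.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 2018.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

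A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.

P. Okoroafor, R. Kleinberg, and M. Kim. Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546, 2026.

C. Wu, J. Sima, and W. Szpankowski. Oracle-efficient hybrid online learning with unknown distribution. arXiv:2401.15520, 2024.

Y. Zhang, S. Luo, and Y. He. Orthogonal policy learning with ordinal outcomes. arXiv:2609.22637, 2026.

## A DETAILED PROOFS

### A.1 Proof of Lemma 1

The grid-cell masses of a copula form a matrix in $\mathcal B_M$, and every such matrix arises this way. Hence $\widetilde V$ is (2) computed from the midpoint step approximations of $\widehat Q_0,\widehat Q_1$. By monotonicity, each approximation is within $B/M$ of $\widehat Q_a(\cdot\mid x)$ in $L_1[0,1]$. Since $s$ is $1/\kappa$-Lipschitz and copulas have uniform marginals, the objective in (2) changes by at most $(r+2B/M)/\kappa$ for every $\pi$ and $\gamma$. ∎

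### A.2 Proof of Lemma 2

Let $\Phi_t$ be the objective in (3). Every block has positive mass under $P_t$, since otherwise the derivative toward the uniform matrix would be $-\infty$. First-order optimality gives

$$\Phi_t(P)\ge\Phi_t(P_t)+\sum_{\ell\ge1}\eta_\ell^{-1}\mathrm{KL}_\ell(P\|P_t),$$

where $\mathrm{KL}_\ell$ compares the block masses on $\mathcal A_\ell$. We have $\eta_\ell\le1/2$. The Gibbs variational inequality and $e^{-z}\le1-z+z^2$ for $|z|\le1$ yield

$$\langle P,f_{t,\ell}\rangle+\frac{\mathrm{KL}_\ell(P\|P_t)}{\eta_\ell}\ge-\frac1{\eta_\ell}\log\langle P_t,e^{-\eta_\ell f_{t,\ell}}\rangle\ge\langle P_t,f_{t,\ell}\rangle-\eta_\ell\langle P_t,f_{t,\ell}^2\rangle .$$

Also $\langle P,f_{t,0}\rangle$ does not depend on $P\in\mathcal B_M$, because $f_{t,0}$ is constant on rows. Thus

$$\min\Phi_{t+1}-\min\Phi_t\ge\langle P_t,f_t\rangle-\sum_{\ell\ge1}\eta_\ell\langle P_t,f_{t,\ell}^2\rangle .$$

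Sum over $t$ and use $\min\Phi_{n+1}\le\Phi_{n+1}(P)$. It remains to bound $\Psi(P)-\min\Psi$. The $\ell$th inner sum in $\Psi$ is minus an average of entropies on at most $2^\ell$ points. Therefore $\Psi(P)-\min\Psi\le4\sqrt n\sum_\ell\ell2^{-\ell/2}\le C\sqrt n$. ∎

### A.3 Proof of Theorem 1

Condition on the nuisance sample and put $a_n=\sqrt{\log(2/\alpha)/n}$. All constants in this proof are universal.

**Step 1: Oscillation within blocks.** Let $G=\mathbb E_Xg_X$ and $\bar e=M^{-1}\sum_j\max_k|\widehat G-G|(j,k)$. Write $g_x(j,k)=\int_0^1\mathbf 1\{g_x(j,k)>z\}\,dz$. For fixed $j,z$, the sets $\{x:g_x(j,k)>z\}$ increase with $k$. The Dvoretzky–Kiefer–Wolfowitz inequality therefore gives $\mathbb E\bar e\le C/\sqrt n$.

Changing one $X_i'$ changes $\bar e$ by at most $1/n$. By bounded differences, $\bar e\le Ca_n$ with probability at least $1-\alpha/3$. Condition on $X_1',\dots,X'_n$ in this event. Each row of $P\in\mathcal B_M$ has mass $1/M$, so

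$$\langle P,G-\Pi_\ell G\rangle\le2^{-\ell}+2\bar e\qquad\text{for all }P\in\mathcal B_M.\tag{5}$$

Rows of $\widehat c_x^1$ are nondecreasing and rows of $\widehat c_x^0$ are nonincreasing. Hence, for both actions,

$$|\widehat c_x^a-\Pi_\ell\widehat c_x^a|\le2(g_x-\Pi_\ell g_x),\qquad|(\Pi_{\ell+1}-\Pi_\ell)\widehat c_x^a|\le2(g_x-\Pi_\ell g_x).\tag{6}$$

**Step 2: Population regret of the copula sequence.** Let $\mathbb E_t$ integrate over $X_t$ given the past. Put $f_{t,0}=\Pi_0c_t$ and $f_{t,\ell}=(\Pi_\ell-\Pi_{\ell-1})c_t$. Then $|f_{t,\ell}|\le1$. For $\ell\ge1$ and any $P\in\mathcal B_M$ determined by the past, (5) and (6) imply

$$\mathbb E_t\langle P,f_{t,\ell}^2\rangle\le4(2^{-\ell}+\bar e).\tag{7}$$

Set $\xi_{t,\ell}=\mathbb E_tf_{t,\ell}-f_{t,\ell}$ and $\xi_t=\sum_\ell\xi_{t,\ell}$. Bound (7) also holds for $\xi_{t,\ell}$, since a variance is at most a second moment. Let $P_t'$ be the iterates (3) for the losses $\xi_t$. For every $P$,

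$$\langle P_t-P,\mathbb E_tf_t\rangle=\langle P_t-P,f_t\rangle+\langle P_t'-P,\xi_t\rangle+\langle P_t-P_t',\xi_t\rangle .$$

Two applications of Lemma 2 give $\max_P\sum_t\langle P_t-P,\mathbb E_tf_t\rangle\le C\sqrt n+\sum_tS_t$, where

$$S_t=\sum_{\ell\ge1}\eta_\ell\big\{\langle P_t,f_{t,\ell}^2\rangle+\langle P'_t,\xi_{t,\ell}^2\rangle\big\}+\langle P_t-P_t',\xi_t\rangle .$$

We have $\sum_\ell\eta_\ell\le C$ and $\sum_\ell\eta_\ell2^{-\ell}\le C/\sqrt n$. Consequently $|S_t|\le C$ and $\mathbb E_tS_t\le Ca_n$. By Azuma's inequality, $\sum_tS_t\le Cna_n$ with probability at least $1-\alpha/3$.

Let $\bar c_t=\mathbb E_tc_t=\mathbb E_X\widehat c_{\pi_t,X}$. By (5) and (6), $\langle P,|\bar c_t-\mathbb E_tf_t|\rangle\le Ca_n$ for every $P\in\mathcal B_M$. Hence

$$\max_{P\in\mathcal B_M}\frac1n\sum_t\langle P_t-P,\bar c_t\rangle\le Ca_n.\tag{8}$$

**Step 3: From copulas to policies.** Put $\bar v=n^{-1}\sum_t\langle P_t,\bar c_t\rangle$. Utility is affine in the policy, so (8) says that $\widetilde V(\widehat\pi)\ge\bar v-Ca_n$. Each $\pi_t$ is a pointwise best response, so for every measurable $\pi$,

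$$\langle P_t,\bar c_t\rangle=\mathbb E_X\max_a\langle P_t,\widehat c^a_X\rangle\ge\widetilde V(\pi).$$

Thus $\sup_\pi\widetilde V(\pi)\le\bar v\le\widetilde V(\widehat\pi)+Ca_n$. Azuma's inequality also gives $|\widehat v-\bar v|\le Ca_n$ with probability at least $1-\alpha/3$. Both claims follow from Lemma 1. ∎

### A.4 Proof of Lemma 3

**Step 1: Local scores.** Choose nodes in $(0,1)^d$ at which interpolation by polynomials of degree less than $\beta$ is uniquely solvable. By continuity, they have small disjoint surrounding balls with the following property: any selection of one point per ball has Lagrange polynomials bounded by $C$ on $[0,1]^d$. Rescale these balls into every grid cube of side $h2^{-\ell}$, which we call a level-$\ell$ cube.

A *packet* for a cube and an arm consists of one observation from that arm in each ball. With Lagrange weights $w_i(x)$, its score at a point $x$ of the cube is $Z=\sum_iw_i(x)\mathbf 1\{Y_i\le y\}$. Fix $(a,x,y)$, put $p=F_a(y\mid x)$, and let $p_\ell$ be the mean of a level-$\ell$ score. Polynomial reproduction and Taylor's theorem give

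$$|Z|\le C,\qquad|p_\ell-p|\le Ch^\beta2^{-\ell\beta}.$$

Let $d_\ell=p_\ell-p_{\ell-1}$ and $m=c_0nh^d\asymp Lh^{-2\beta}$. For $1\le\ell\le\ell_*:=\lceil\beta^{-1}\log_2L\rceil$, set

$$k_\ell=\lceil C_1L2^{-\ell\beta}\rceil,\qquad m_\ell=\lceil m2^{-\ell(d+1)}/k_\ell\rceil .$$

Choose $C_1\ge1$ so that $k_\ell\ge8|zd_\ell|$ whenever $|z|\le2/\tau$.

Split the nuisance sample into one fold of size $\lfloor n/2\rfloor$ and, for each $1\le\ell\le\ell_*$, two folds of size $\lfloor n2^{-\ell-2}\rfloor$. Use them as follows for each arm.

- From the first fold, take an independent $\mathrm{Poisson}(m)$ number of packets per level-0 cube.
- From the two folds for $\ell$, take $k_\ell m_\ell$ packets per cube, at levels $\ell$ and $\ell-1$ respectively.

The expected supply in each ball and arm is at least $cnh^d2^{-\ell(d+1)}$, which exceeds a positive power of $n$. For small $c_0$, Chernoff bounds show that all supplies suffice except with probability $C/n$.

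For the analysis, extend each stratum, defined by fold, ball and arm, to an infinite i.i.d. sequence. The packets are then independent, and they agree with the actual packets when supplies suffice. This gives the asserted independence.

**Step 2: Estimating an exponential.** Let $Z_1,\dots,Z_J$ be the level-0 scores at $x$. Differences of averages of $m_\ell$ scores give independent unbiased estimates $\widehat d_{\ell,1},\dots,\widehat d_{\ell,k_\ell}$ of $d_\ell$. Define the polynomial

$$W(z)=\prod_{i=1}^J\Big(1+\frac{zZ_i}m\Big)\prod_{\ell=1}^{\ell_*}\Big(\sum_{j=0}^{k_\ell}\frac{z^j}{j!}\prod_{i=1}^j\widehat d_{\ell,i}\Big).$$

We claim that for complex $|z|\le2/\tau$,

$$|e^{-zp}\,\mathbb EW(z)|\le C,\qquad\|e^{-zp}W(z)\|_2\le e^{CL}.\tag{9}$$

Let $T_k$ be the degree-$k$ Taylor polynomial of the exponential. The Poisson product has mean $e^{zp_0}$, so

$$e^{-zp}\,\mathbb EW(z)=e^{z(p_{\ell_*}-p)}\prod_\ell e^{-zd_\ell}T_{k_\ell}(zd_\ell).$$

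The first factor is bounded because $|p_{\ell_*}-p|\le C\tau$. For $k\ge8|w|$,

$$|e^{-w}T_k(w)-1|\le e^{|w|}e^{-k}e^{e|w|}\le e^{-k/2}.$$

Since $k_\ell\ge2^{(\ell_*-1-\ell)\beta}$, the sum $\sum_\ell e^{-k_\ell/2}$ is bounded. This proves the first part of (9).

The Poisson product has second absolute moment $\exp(2p_0\operatorname{Re}z+|z|^2\mathbb EZ_1^2/m)$. Both $|z|^2/m$ and $|z(p-p_0)|$ are at most $CL$. Next, $\|\widehat d_{\ell,i}\|_2\le Ch^\beta2^{\ell(d+1)/2}$. With $t_\ell=2^{\ell(d+3)/2}$, the $\ell$th factor of $W$ therefore has $L_2$ norm at most

$$\sum_{j\le k_\ell}\frac{(CL2^{-\ell}t_\ell)^j}{j!}\le t_\ell^{k_\ell}\exp(CL2^{-\ell}).$$

Independence and $\sum_\ell\ell k_\ell\le CL+\ell_*^2\le CL$ prove the second part.

**Step 3: Fourier inversion.** Fix a real even $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$. Set

$$K(t)=\frac1{2\pi}\int\phi(\tau\omega)e^{-i\omega t}W(i\omega)\,d\omega,\qquad\widehat H_a(u,y\mid x)=\int_u^\infty K(t)\,dt .$$

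The function $K$ is real, and $\int K=W(0)=1$. Put $U(\zeta)=e^{-i\zeta p/\tau}W(i\zeta/\tau)$. By (9) and Cauchy's formula, $U$ and its first three derivatives have means bounded by $C$, and $L_2$ norms bounded by $e^{CL}$, on $[-1,1]$. Integrating by parts three times in

$$K(t)=\frac1{2\pi\tau}\int e^{-i\zeta(t-p)/\tau}\phi(\zeta)U(\zeta)\,d\zeta$$

gives

$$|\mathbb EK(t)|\le\frac{C/\tau}{(1+|t-p|/\tau)^3},\qquad\|K(t)\|_2\le\frac{e^{CL}/\tau}{(1+|t-p|/\tau)^3}.$$

The error $\widehat H_a-H_a$ equals $\int_u^\infty K$ for $u>p$ and $-\int_{-\infty}^uK$ for $u\le p$. Also $\sup_u|\widehat H_a|\le\int|K|$. Integrating the last display proves all three bounds. ∎

### A.5 Proof of Theorem 2

We may assume that $n$ is large. Take $M=n$, and write $\operatorname{av}_j=M^{-1}\sum_j$. Substitute $\widehat H$ into (4) and its counterpart to obtain $\check c$. Define

$$\widehat V(\pi)=\min_{P\in\mathcal B_M}\Big\langle P,\frac1n\sum_{i=1}^n\check c_{\pi,X_i}\Big\rangle .$$

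If the packet supply fails, set $\widehat V=0$, at a cost of $C/n$ in expectation.

With the true utilities in place of $\check c$, Lemma 1 and Hoeffding's maximal inequality bound the expected uniform error by

$$C\sqrt{(D+\log n)/n}+2B/(\kappa n)\le C\big(\sqrt{D/n}+\tau/\kappa\big).$$

It remains to control the effect of $\check c-c$.

**Step 1: Envelopes.** Let $\bar\rho_a(u,x)=\int_{-B}^{B+\delta+1}\rho\{u-F_a(y\mid x)\}\,dy$. We have

$$|\widehat H_0\widehat H_1-H_0H_1|\le|\widehat H_0-H_0|\sup_v|\widehat H_1|+|\widehat H_1-H_1| .$$

By Lemma 3 and independence of the arms, there are random $\mathcal E_0,\mathcal E_1\ge0$ such that, for all $\pi$,

$$|\check c_{\pi,x}-c_{\pi,x}|(u,v)\le\mathcal E_0(u,x)+\mathcal E_1(v,x),\qquad\|\mathcal E_a(u,x)\|_2\le e^{CL}\bar\rho_a(u,x)/\kappa .$$

Similarly, $|\mathbb E\check c_{\pi,x}-c_{\pi,x}|(u,v)\le C\{\bar\rho_0(u,x)+\bar\rho_1(v,x)\}/\kappa$.

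Uniformly in $p$, $\operatorname{av}_j\rho(u_j-p)\le2\tau+2/M$. Thus $\operatorname{av}_j\bar\rho_a(u_j,x)\le C\tau$, and the bias against any $P\in\mathcal B_M$ is at most $C\tau/\kappa$.

Put $\sigma=\sum_a\operatorname{av}_j\|\bar\rho_a(u_j,X)\|_2$. Since $\bar\rho_a\le C$, we always have $\sigma\le C\sqrt\tau$. If the quantiles are Lipschitz, substituting $y=Q_a(p\mid x)$ on the outcome support gives $\bar\rho_a(u,x)\le C\{\tau+\rho(u)+\rho(1-u)\}$, and so $\sigma\le C\tau$. Using the first bound for $\beta<d$ and the second for $\beta\ge d$, we obtain, for some $c_1>0$,

$$\sigma h^{d/2}\sqrt{\log n}\le C\tau n^{-c_1}.\tag{10}$$

**Step 2: Fluctuations.** For a level-0 cube $I$, define

$$\xi_I(\pi)=\frac1n\sum_{i:X_i\in I}(\check c_{\pi,X_i}-c_{\pi,X_i}),\qquad\alpha_{a,I}(j)=\frac1n\sum_{i:X_i\in I}\mathcal E_a(u_j,X_i),$$

and $\bar\alpha_I=\sum_a\operatorname{av}_j\alpha_{a,I}(j)$. Given the evaluation covariates, the $\xi_I$ are independent. Symmetrization bounds the expected centered error by $2\mathbb E\max_\pi T_\pi$, where

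$$T_\pi=\max_{P\in\mathcal B_M}\Big|\Big\langle P,\sum_I\epsilon_I\xi_I(\pi)\Big\rangle\Big|$$

and the $\epsilon_I$ are independent signs.

Given the data, entry $(j,k)$ of this sum is sub-Gaussian with scale $A_0(j)+A_1(k)$, where $A_a(j)^2=\sum_I\alpha_{a,I}(j)^2$. Normalize the entries by these scales, take their maximum, and use the marginals of $P$. This gives $\mathbb E_\epsilon T_\pi\le C\sqrt{\log n}\sum_a\operatorname{av}_jA_a(j)$.

Flipping $\epsilon_I$ changes $T_\pi$ by at most $2\bar\alpha_I$. By bounded differences,

$$\mathbb E_\epsilon\max_\pi T_\pi\le C\sqrt{\log n}\sum_a\operatorname{av}_jA_a(j)+C\Big(D\sum_I\bar\alpha_I^2\Big)^{1/2}.$$

For any random function $\mathcal E$ independent of the evaluation sample, with $\|\mathcal E(x)\|_2\le b(x)$, the inequalities of Minkowski and Cauchy–Schwarz give

$$\sum_I\mathbb E\Big(\frac1n\sum_{i:X_i\in I}\mathcal E(X_i)\Big)^2\le\Big(\frac1n+\Lambda h^d\Big)\mathbb Eb(X)^2\le Ch^d\,\mathbb Eb(X)^2 .$$

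Apply this to $\mathcal E_a(u_j,\cdot)$ and to $\sum_a\operatorname{av}_j\mathcal E_a(u_j,\cdot)$. We also have the direct bound $\mathbb E\sum_I\bar\alpha_I\le e^{CL}\tau/\kappa$. Using (10) and $h^d\le L/N_0$, the total effect of $\check c-c$ is at most

$$\frac\tau\kappa\Big[C+e^{C_2L}\min\big\{1,\ n^{-c_1}+\sqrt{D/N_0}\big\}\Big].$$

**Step 3: Tuning.** Choose $L=\max\{1,c_2L_D\}$, with $c_2\le1/2$ and $C_2c_2\le\min\{1/2,c_1\}$. If $L=1$, the bracket is bounded. Otherwise $D\le N_0$ and $e^{C_2L}=(e+N_0/D)^{C_2c_2}$, so it is again bounded. Since $L\asymp L_D$, we have $\tau\asymp\varepsilon_n(D)$. This proves the uniform bound, and hence the regret bound for the maximizer.

For the last claim take $L=1$, and let $\widetilde F_a$ average $\lceil m\rceil$ level-0 scores, with $\widetilde F_a=0$ if the supply fails. Then $\mathbb E|\widetilde F_a-F_a|\le Ch^\beta$. The estimator

$$\widehat Q_a(u\mid x)=-B+\int_{-B}^B\mathbf 1\{\widetilde F_a(y\mid x)<u\}\,dy$$

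satisfies Assumption 2, and $\int_0^1|\widehat Q_a-Q_a|\,du\le\int_{-B}^B|\widetilde F_a-F_a|\,dy$. Hence $\mathbb Er\le Cn^{-\beta/(2\beta+d)}$. Integrating the tail bound of Theorem 1 finishes the proof. ∎

### A.6 Proof of Theorem 3

The propensity score is $1/2$ throughout. The terms in each claimed sum can be proved separately, since a maximum is at least half the sum. We first build a family in which two covariate regions force rank preservation to be least favorable.

**Step 1: The family.** Let $X$ be uniform on $[0,1]^d$. Put $b=4+12\delta$ and $Q_0(u\mid x)=bu$. Let $J_0=[4\delta,4\delta+2]$ and $J_1=[8\delta+2,8\delta+4]$, with midpoints $t_0,t_1$.

Define continuous functions $\omega_+,\omega_\circ,\omega_-$ on $[0,b]$. They vanish at the endpoints, are linear on the three gaps, and take the values $(1,1)$, $(-1,1)$ and $(-1,-1)$, respectively, on $(J_0,J_1)$. The quantile functions $bu+\delta\omega_\bullet(bu)$ define laws $F_+,F_\circ,F_-$ on $[0,b]$ with densities at least $2/(3b)$.

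The base law $F_1^0(\cdot\mid x)$ is a mixture of these three, with smooth weights in $x_1$. It equals $F_+,F_\circ,F_-$ on the slabs $\mathcal X_+,\mathcal X_\circ,\mathcal X_-$ given by $x_1\in[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$. A mixture quantile lies between the component quantiles, so $|Q_1^0(u\mid x)-bu|\le\delta$ everywhere.

Partition $\mathcal X_\circ$ into cubes $I$ of side $h$, where $1/h$ is a multiple of 5. Let $\varphi_I$ be the rescaling to $I$ of a fixed nonzero $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$. Take

$$\theta_a(x)=\sum_I\theta_{a,I}\varphi_I(x),\qquad|\theta_{a,I}|\le R\le\min\{\kappa,\delta,1/2\}.$$

With $\psi(y)=(1-|y|)_+$, set

$$F_1(y\mid x)=F_1^0(y\mid x)-\frac{\theta_1(x)}b\psi(y-t_1-\delta)+\frac{\theta_0(x)}b\psi(y-t_0+\delta).$$

This law has density at least $1/(2b)$ on $[0,b]$. The base quantiles estimate its quantiles with $r\le2R/b\le R$. If $R\le h^\beta$, the observed-data law belongs to $\mathcal M$.

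**Step 2: Policy values.** We claim that

$$V(\pi)\le\frac1{b\kappa}\int_{\mathcal X_\circ}\big\{\pi(\theta_1)_++(1-\pi)(\theta_0)_+\big\}\,dx,\tag{11}$$

with equality if $\pi=1$ on $\mathcal X_+$ and $\pi=0$ on $\mathcal X_-$.

Under the diagonal copula $u=v$, utility vanishes unless $x\in\mathcal X_\circ$ and $bv\in J_0\cup J_1$. For $bv\in J_a$, the outcome under action $a$ exceeds the other outcome by $\delta+\theta_a\psi$, with $\psi$ evaluated at the corresponding shift of $y=Q_1(v\mid x)$. The other action earns zero. Changing variables from $v$ to $y$ shows that action $a$ earns

$$\frac{(\theta_a)_+}{b\kappa}\int\psi\,(1\mp\theta_a\psi')\,dy=\frac{(\theta_a)_+}{b\kappa}.$$

This proves the inequality.

For equality, it suffices to show that $\mathbb E_Xc_{\pi,X}(u,v)\ge\mathbb E_Xc_{\pi,X}(v,v)$ for all $u,v$. The right side is zero when $bv\notin J_0\cup J_1$. Otherwise, moving from $(v,v)$ to $(u,v)$ raises the combined contribution of $\mathcal X_+$ and $\mathcal X_-$ by exactly $\frac15\min\{1,b|u-v|/\kappa\}$. It lowers the contribution of $\mathcal X_\circ$ by at most this amount, and it cannot lower the remaining contribution, which was zero.

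**Step 3: Testing.** Consider two priors for $(\theta_{0,I},\theta_{1,I})$ on $[-R,R]^2$ whose mixed moments agree through total degree $k$. Apply one or the other independently to $q$ cubes, holding the remaining coefficients fixed. With $\mu=6nh^dR^2$, the two resulting laws of the $3n$ observations satisfy

$$\mathrm{TV}\le q\Big(\sum_{j>k}\frac{\mu^j}{j!}\Big)^{1/2}.\tag{12}$$

To see this, condition on all covariates and treatments. In a cube with $N_I$ treated observations, the likelihood ratio to the base law is

$$\prod_i(1+\theta_{0,I}\zeta_{0,i}+\theta_{1,I}\zeta_{1,i}).$$

Under the base law, the pairs $(\zeta_{0,i},\zeta_{1,i})$ are independent and centered, with $|\zeta_{a,i}|\le1$ and $\zeta_{0,i}\zeta_{1,i}=0$. The monomials in the expansion are therefore orthogonal. The two mixture likelihood ratios have squared $L_2$ distance at most $4\sum_{j>k}\binom{N_I}j(2R^2)^j$. Jensen's inequality, $\mathbb E\binom{N_I}j\le(3nh^d)^j/j!$, and summation over the cubes give (12).

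**Step 4: The nuisance terms in (a) and (b).** Draw independent fair bits $\sigma_I$, and put $\theta_{\sigma_I,I}=R$ and $\theta_{1-\sigma_I,I}=0$. By (11) and its equality case,

$$V^\star-V(\widehat\pi)\ge\frac R{b\kappa}\sum_I\int_I|\widehat\pi(x)-\sigma_I|\varphi_I(x)\,dx .$$

If $\mu\le1/5$, then (12) with $k=0$ and $q=1$ gives $\mathrm{TV}\le1/2$. Hence $\mathbb E|\widehat\pi(x)-\sigma_I|\ge1/4$, and the Bayes regret is at least $cR/\kappa$.

For (a), supply the base quantiles as $\widehat Q$, take $R=\min\{r_0,\kappa,\delta,1/2\}$, and choose $h$ small. For (b), take the largest admissible $h\le n^{-1/(2\beta+d)}$ and $R=h^\beta/6$.

**Step 5: The nuisance term in (c).** We use Lemma 1 of Cai & Low (2011), together with Bernstein's approximation rate quoted there. For every even $k\ge2$, there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments through order $k$ and

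$$\int|t|\,d\nu_1-\int|t|\,d\nu_0=2\Delta_k,\qquad\Delta_k\ge c/k .$$

Take the largest admissible $h\le(L_D/n)^{1/(2\beta+d)}$ and $R=h^\beta/6$. For large $n$, $R\le\min\{\kappa,\delta,1/2\}$ and $\mu\le L_D/6$. There are $K=h^{-d}/5\le CN_0$ cubes. Let $k$ be the least even integer above $C_3L_D$, and put

$$q=\max\{\lceil K/D\rceil,\lceil32\Delta_k^{-2}\rceil\}.$$

Then $q\le K$ for large $n$, and $q\le C(e^{L_D}+k^2)$. Form $\lfloor K/q\rfloor\le D$ groups of $q$ cubes. They cover at least half the cubes; set the other coefficients to zero.

Let $\mathcal P$ consist of the deterministic policies that are constant on each group, equal 1 on $\mathcal X_+$, and equal 0 elsewhere. Equality holds in (11) for all of them.

For group $i$, draw a fair bit $\sigma_i$. Independently over its cubes, draw $(\theta_{1,I},\theta_{0,I})/R$ from $\nu_{\sigma_i}\otimes\nu_{1-\sigma_i}$. For large $C_3$,

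$$\sum_{j>k}\mu^j/j!\le e^{-4k+e^4\mu}\le e^{-2k},\qquad qe^{-k}\le1/2 .$$

By (12), the learner's action on group $i$ differs from $\sigma_i$ with probability at least $1/4$.

Put $\Sigma_i=\sum_{I\text{ in group }i}\{(\theta_{1,I})_+-(\theta_{0,I})_+\}$. Given $\sigma_i$, the variable $(2\sigma_i-1)\Sigma_i$ has mean $qR\Delta_k$ and variance at most $qR^2$. By Chebyshev's inequality, it is at least half its mean with probability at least $7/8$.

Thus, with probability at least $1/8$, the learner takes the wrong action on the group and loses at least $ch^dqR\Delta_k/\kappa$. Regret is a sum of nonnegative group losses. Its expectation is therefore at least $cR/(\kappa k)\ge c\,\varepsilon_n(D)/\kappa$.

**Step 6: The sampling term in (c).** Let $Y(0)$ be uniform on $[0,1]$ and $Y(1)$ uniform on $[\delta+2,\delta+3]$, independently of $X$. Then $V(\pi)=\mathbb E\pi(X)$.

Divide $[0,1]^d$ into $D'=\min\{D,n\}$ pairs of slabs of equal volume. In each pair, give the slabs densities $1+\epsilon$ and $1-\epsilon$ in an unknown order. Let $\mathcal P$ contain the policies that treat exactly one slab of each pair.

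Each wrong choice costs $\epsilon/D'$. Reversing one pair gives Kullback–Leibler divergence at most $Cn\epsilon^2/D'$ between the sample laws. With $\epsilon=c\sqrt{D'/n}$, Assouad's lemma yields regret at least $c\sqrt{D'/n}$.

**Step 7: The sampling term in (a).** Let $X\in\{1,2\}$ with $\Pr(X=2)=p\le1/2$. Let $Y(a)$ be $(2\delta+1)Z_a$ plus independent uniform noise on $[0,\delta]$. At $X=1$, take $Z_0\in\{0,2\}$ and $Z_1\in\{1,3\}$. At $X=2$, both take values in $\{0,1\}$. In each case $Z_0$ is high with probability $2/3$, and $Z_1$ is low with probability $2/3$.

The copula matters only through $w=\gamma(u>\frac13,v\le\frac23)$, which ranges over $[\frac13,\frac23]$. The treatment and control utilities are $(1-w,w)$ at $X=1$ and $(w-\frac13,w)$ at $X=2$. Minimizing over $w$ gives

$$V(\pi)=\frac12-\frac{p\,\pi(2)}3-\frac16\big|1-2(1-p)\pi(1)\big| .$$

Hence $V^\star=1/2$, and the regret is at least $\frac16\big|\pi(1)-\frac1{2(1-p)}\big|$.

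Supply the exact quantiles, which do not depend on $p$, so that $r=0$. Le Cam's two-point bound with $p=1/4$ and $p=1/4+c/\sqrt n$ gives expected regret at least $c'/\sqrt n$. ∎
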